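# Sparse Linear Regression on Random Supports Without the Design Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse linear regression one observes $y=Xw+\xi$, with $X\in\mathbb R^{N\times d}$ and $w$ having at most $k$ nonzero entries, and wants to estimate $Xw$. Chandrasekaran, Meka, and Stavropoulos showed that a random support makes this tractable for highly ill-conditioned designs, and Feng removed the remaining dependence on the condition number. Both algorithms compute a preconditioner from $X$, and their prediction error decays like $1/\sqrt N$.

We show that, given many response vectors, one does not need to see the design at all. Suppose the responses are i.i.d., their supports are random, $\|Xw\|_2\le\sqrt N$, and the noise is Gaussian with known variance $\sigma^2$. The matrix $X$ is arbitrary and unknown, and the coefficients may depend on the support in any way. From polynomially many noisy responses, we learn in polynomial time an estimator whose prediction error on a fresh response is, with probability $1-\delta$, at most
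$$\frac{\sigma^2}{N}\cdot\mathrm{poly}\big(k,\ 1/\delta,\ \log(2Nd+1/\sigma)\big).$$
Up to the polynomial factor, this is the minimax rate for a *known* design.

As consequences, we obtain approximate dictionary learning on random supports for every dictionary, with sparsity polylogarithmic in the inverse accuracy, and a polynomial-time denoiser for mixtures of spherical Gaussians with no separation between the components.

## 1 Introduction

Let $X\in\mathbb R^{N\times d}$ be a design matrix, and let
$$y=Xw+\xi,$$
where $w$ is $k$-sparse and $\xi$ is noise of level $\sigma$. The prediction error of an estimate $\widehat\mu$ is $\frac1N\|\widehat\mu-Xw\|_2^2$. When $X$ is known, exhaustive search achieves the minimax rate, about $\sigma^2k\log(d/k)/N$ [RWY11]. Classical efficient estimators require $X$ to be well conditioned.

Chandrasekaran, Meka, and Stavropoulos [CMS26] replaced conditioning by the assumption that the support of $w$ is random. Feng [Fen26] then showed, by an exchangeability argument, that the condition number plays no quantitative role. For $\|Xw\|_2\le\sqrt N$, error $O\big(\sigma k(k/\sqrt\delta+\sqrt{\log d})/\sqrt N\big)$ is achievable on all but a $\delta$ fraction of supports.

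Random supports have long been the standard model in a neighboring problem, *dictionary learning*, where one sees many responses but not $X$. There, efficient algorithms still assume that $X$ has full column rank, is incoherent, has the restricted isometry property, or has bounded norm [SWW12, AGM14, BKS15, AV18, NW22]. They also restrict the distribution of the coefficients. Bhaskara and Tai [BT19] avoid such assumptions, but their bounds are polynomial in the inverse accuracy and in a coefficient norm that acts as a condition number. Statistically, no assumption on $X$ is needed for prediction [KLTZ19].

This raises the question of whether random supports alone make prediction easy when the design is unknown. Three obstacles appear. The columns of $X$ are not available for preconditioning. The coefficients can hide parts of $X$ from every sample. Finally, the noise has norm about $\sigma\sqrt N$, while we want to locate the signal to within $\sigma\cdot\mathrm{poly}(k,\log d)$. We answer the question affirmatively.

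### 1.1 Our results

A *random support* is either a uniformly random $k$-subset of $[d]$, or the set of values of $k$ independent draws from an arbitrary unknown distribution on $[d]$.

Let $(S,\mu)$ have any joint distribution in which $S$ is a random support and $\mu\in\mathbb R^N$. A *sample* is
$$y=\mu+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2\mathrm I)\text{ independent of }(S,\mu).$$
We call the sample *regular* if $\|\mu-Xw\|_2\le\sigma$ for some $w$ supported on $S$ with $\|Xw\|_2\le\sqrt N$. In the model of the abstract, every sample is regular. We allow irregular samples because the proof tolerates them at no cost.

**Theorem 1.1.** *There are a universal constant $C$ and a randomized algorithm with the following guarantee. Let $X\in\mathbb R^{N\times d}$ be arbitrary, let $1\le k\le d$, $\sigma>0$, and $\delta\in(0,1/2)$, and put*
$$\Lambda:=\frac k\delta\log\Big(2Nd+\frac1\sigma\Big).$$
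*The algorithm receives only $d,k,\sigma,\delta$ and $(Nd\Lambda)^C$ independent samples $y$. With probability at least $0.9$, it outputs a randomized map $\widehat\mu$ such that, for a fresh sample,*
$$\Pr\left[\text{the sample is regular and }\ \frac1N\|\widehat\mu(y)-\mu\|_2^2>\frac{\sigma^2\Lambda^C}{N}\right]\le\delta. \tag{1}$$
*It also outputs a dictionary of at most $d\Lambda^C$ vectors, and every value of $\widehat\mu$ is a linear combination of at most $\Lambda^C$ of them. Learning and evaluating $\widehat\mu$ take time $(Nd\Lambda)^C$.*

Time is measured in the real-arithmetic model, with Gaussian sampling, logarithms, square roots, and symmetric eigendecomposition as primitives.

The constant $C$ is large, and we have not optimized it. The theorem estimates $Xw$ and does not recover $X$, which is not identifiable in this generality. It is incomparable with the theorems of [CMS26, Fen26], which need the design but only one response.

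The theorem has two consequences that may be of independent interest.

**Corollary 1.2 (Dictionary learning).** *Let $X$ be arbitrary and $\varepsilon,\delta\in(0,1/2)$. Let $y=Xw$ be noiseless, where $w$ is supported on a random support and otherwise has any distribution. Put $m=\big(\frac k\delta\log\frac{Nd}{\varepsilon}\big)^{C'}$ for a universal constant $C'$. From $\mathrm{poly}(N,d,m)$ independent samples and time, one can learn, with probability $0.9$, a dictionary of at most $dm$ vectors and an efficient encoder. With probability $1-\delta$, the encoder represents a fresh $y$ to within $\varepsilon\|y\|_2$ using at most $m$ dictionary vectors.*

The sparsity in [BT19] is polynomial in $1/\varepsilon$. As noted there, hardness results such as [FKT15] rule out a polylogarithmic dependence for worst-case supports.

**Corollary 1.3 (Gaussian mixtures).** *Consider a mixture of $d$ Gaussians with known covariance $\sigma^2\mathrm I$, arbitrary weights, and arbitrary means of norm at most $\sqrt N$. Let $\Lambda$ be as above with $k=1$. From $(Nd\Lambda)^C$ samples and time, one can learn, with probability $0.9$, a map that returns the mean of a fresh sample's component to within $\sigma\Lambda^{C/2}$ with probability $1-\delta$.*

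### 1.2 Intuition behind theorem 1.1

We learn an *encoder*, which consists of a low-dimensional subspace $B$ and a list of threshold tests. The encoder regresses a sample on $B$ and on the directions it has selected so far. When the residual correlates strongly with the direction $u$ of a test, the test *fires* and $u$ is selected. We add tests until the residuals have size about $\tau$, then halve $\tau$, and stop near the noise level.

The proof shows that encoding a sample is usually the same as encoding each of its $k$ summands separately. The residual is therefore again a sum of $k$ vectors from a family of size $d\cdot\mathrm{poly}(\Lambda)$, on a random support. Each halving of $\tau$ thus adds to the number of selected directions instead of multiplying it. This is why the rate is $1/N$.

**Tests that respond to one summand.** A test must not fire because several summands push it over its threshold together. We find the exponential curve $\kappa e^{-\beta\theta}$ that touches the tail of the test statistic from above, and put the threshold just below the point of contact. The curve bounds the exponential moment of a single summand. A joint firing then has probability of order $\kappa^2e^{-\beta\theta}$, compared with $\kappa e^{-\beta\theta}$ for all firings.

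**Hidden directions.** For $k\ge2$, the coefficients can annihilate a given row of $X$ in every sample, so the algorithm can never learn it. The analysis projects out a larger *hidden* subspace $B^*$, unknown to the algorithm, which starts as the span of Feng's exceptional columns. The algorithm makes its residuals small along *every* fixed direction. They are then small along $B^*$, so the algorithm behaves as if it had projected out $B^*$ too.

**Directions under noise.** A noisy residual is almost orthogonal to its own signal, so it cannot serve as a test direction. We instead find a subspace of polynomial dimension that overlaps the high tensor powers of the residuals, and contract it against one noisy sample.

**Comparison with earlier work.** Lemma 2.1 is due to Feng [Fen26], and the idea of leaving a small exceptional subspace unpenalized comes from [CMS26]. Building a dictionary from thresholded correlations with residuals appears in [BT19], and our choice of threshold resembles region growing [LR99]. The iterated tensor projections of Section 3 were introduced by Liu and Li [LL22] to cluster separated mixtures, and were developed further in [DK24]. Our version also tolerates samples with arbitrary means, which we need because the encoder fails on some samples. The main new step is the proof that the learned encoder acts separately on the summands at every scale, for arbitrary coefficients.

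## 2 Preliminaries

**Notations.** We write $X^{(j)}$ for the $j$-th column of $X$, $X_I$ for the columns indexed by $I$, and $\Pi_V$ for the orthogonal projection onto $V$. Unmarked norms are Euclidean or operator norms. From now on we divide $y$, $\mu$, and $X$ by $\sqrt N$. The noise level becomes $\sigma_0:=\sigma/\sqrt N$, and a regular sample has $\|\mu-Xw\|\le\sigma_0$ with $\|Xw\|\le1$.

### 2.1 Random supports

If $S$ consists of independent draws, the analysis splits a column of probability $q$ into $\lceil dq\rceil$ identical, equally likely columns. In both support models there are then at most $2d$ columns, and every set $J$ of columns satisfies
$$\Pr[J\subseteq S]\le p^{|J|},\qquad p:=k/d. \tag{2}$$

The next lemma is the content of [Fen26, Lemmas 3.5 and 3.6]. We include the argument because we make no nondegeneracy assumption.

**Lemma 2.1.** *For every integer $m\ge1$ there is a set $I$ of at most $km$ columns such that, with probability at least $1-k/m$ over $S$,*
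$$|w_j|\cdot\operatorname{dist}\big(X^{(j)},\operatorname{colspan}(X_I)\big)\le\|Xw\|\quad\text{for all }j\in S\text{ and all }w\text{ supported on }S. \tag{3}$$

*Proof.* Let $j_1,\dots,j_k$ be the elements of $S$ in the order drawn. Let $I$ be the union of $m$ independent random supports with parameter $k-1$. Condition on $j_i$. In the uniform model, also condition on $j_i\notin I$, since otherwise (3) is trivial for $j_i$.

The $m$ sets and $\{j_l:l\ne i\}$ are now i.i.d. So the span of the last set is strictly the closest to $X^{(j_i)}$ with probability at most $1/(m+1)$. Outside this event, the distance in (3) is at most the distance from $X^{(j_i)}$ to $\operatorname{colspan}(X_{S\setminus\{j_i\}})$. That distance times $|w_{j_i}|$ is at most $\|Xw\|$. Take a union bound over $i$ and fix the best $I$. □

### 2.2 Gaussian tools

One sample can be split into $n$ *copies*; see, for example, [BBH18]. Draw standard Gaussian vectors $g_1,\dots,g_n$ with average $\bar g$, and form $y+\sigma_0\sqrt n\,(g_i-\bar g)$. A covariance computation shows that, given $\mu$, these are independent $\mathcal N(\mu,n\sigma_0^2\mathrm I)$ vectors.

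A nonzero polynomial $f$ of degree at most $m$ in standard Gaussians satisfies
$$\|f\|_{L^4}\le3^{m/2}\|f\|_{L^2},\qquad \Pr\big[|f|\le\epsilon\|f\|_{L^2}\big]\le c_0\,m\,\epsilon^{1/m}, \tag{4}$$
where $c_0\ge1$ is universal. These are hypercontractivity [Jan97] and the Carbery–Wright inequality [CW01].

### 2.3 Ridge residuals

Fix a subspace $B$, a scale $\tau\in(0,1]$, and a list $A$ of unit vectors, forming the columns of $U_A$. Put $P=\Pi_{B^\perp}$ and $D=PU_A/\tau$, and define
$$H_A:=D(\mathrm I+D^\top D)^{-1}D^\top,\qquad R_A:=P-H_A,\qquad \ell_A(z):=\min_c\ \|P(z-U_Ac)\|^2+\tau^2\|c\|^2 .$$

**Claim 2.2.**

(a) *We have $0\preceq R_A\preceq P$, $R_A(\mathrm I+DD^\top)=(\mathrm I+DD^\top)R_A=P$, and $R_AD=D(\mathrm I+D^\top D)^{-1}$. The minimizer $c$ satisfies $P(z-U_Ac)=R_Az$ and $\tau^2c=U_A^\top R_Az$. Moreover, $\ell_A(z)=z^\top R_Az\ge\|R_Az\|^2$.*

(b) *The loss $\ell_A(z)$ does not increase when $A$ or $B$ grows or when $\tau$ decreases. In particular, $H_A$ is monotone in $A$. Adding $u$ to $A$ lowers $\ell_A(z)$ by at least $\langle u,R_Az\rangle^2/2$.*

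(c) *If $B$ is enlarged so that $P$ becomes $P-\Delta$, then $\ell_A(z)$ drops by at least $\|\Delta R_Az\|^2$, and $\log\det(\mathrm I+D^\top D)$ drops by at least $\operatorname{tr}(\Delta H_A)$.*

*Proof.* Part (a) follows from the normal equations. For (b), keep the old minimizer. Optimizing only the new coefficient gains $\langle u,R_Az\rangle^2/(\|Pu\|^2+\tau^2)$. For (c), keep the old minimizer again, and note that the determinant is multiplied by $\det(\mathrm I-\Delta H_A\Delta)\le e^{-\operatorname{tr}(\Delta H_A)}$. □

## 3 Finding directions under noise

In this section, $x\in\mathbb R^N$ is an unobserved random vector with an arbitrary distribution. For each independent draw of $x$ we see several copies $x+\varsigma g_i$, where the $g_i$ are independent standard Gaussians and $\varsigma\le1/2$. Call $x$ *short* if $\|x\|\le1/2$.

Each algorithm below fails with probability at most $\zeta$. Its running time and number of draws are polynomial in $N$, $1/\zeta$, and the parameters named in its statement. With tensors of degree at most $s$, it uses $O(s\log\mathcal T)$ copies per draw, where $\mathcal T$ is its running time.

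Put $\Gamma_s:=8(8c_0s)^{2s}$.

**Lemma 3.1 (Compression).** *Let $\Phi:(\mathbb R^N)^{\otimes s}\to\mathbb R^n$ have orthonormal rows and be efficiently computable on product tensors. Let $\psi=\Phi x^{\otimes s}$ and $\lambda\in(0,1)$. In time polynomial in $n,\Gamma_s,1/\lambda$, one can find a subspace $V\subseteq\mathbb R^n$ with $\dim V\le\Gamma_s\sqrt n/\lambda$ such that*
$$\mathbb E\big[\mathbf 1_{\rm short}\langle z,\psi\rangle^2\big]\le\lambda\|z\|^2\qquad\text{for all }z\perp V.$$

*Proof.* Apply $\Phi$ to the tensor product of $s$ copies to get $\tilde\psi$. Given $x$, it has mean $\psi$ and second moment
$$\Xi=\Phi\,(xx^\top+\varsigma^2\mathrm I)^{\otimes s}\,\Phi^\top\succeq\psi\psi^\top .$$
For two independent versions, $Y=\langle\tilde\psi,\tilde\psi'\rangle$ is a Gaussian polynomial of degree at most $2s$, and $\mathbb E[Y^2\mid x]=\|\Xi\|_F^2$.

*Accept* the draw if the median of $q$ independent values of $|Y|$ is at most $2\sqrt n$. If $x$ is short, then $\Xi\preceq\mathrm I$, so each value exceeds $2\sqrt n$ with probability at most $1/4$. If $\|\Xi\|_F>\Gamma_s\sqrt n/4$, then by (4) each value is at most $2\sqrt n$ with probability at most $1/4$.

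Let $\iota$ be the indicator that either $x$ is short, or the draw is accepted and $\|\Xi\|_F\le\Gamma_s\sqrt n/4$. By Hoeffding's inequality, $\iota$ differs from the indicator of acceptance with probability at most $e^{-q/8}$. Taking $q$ logarithmic in the number of draws and in $1/\zeta$, we may assume that they agree on every draw.

Put $M=\mathbb E[\iota\,\psi\psi^\top]$. Then $M\succeq\mathbb E[\mathbf 1_{\rm short}\psi\psi^\top]$. Also $\operatorname{tr}M\le\Gamma_s\sqrt n/4$, because $\|\psi\|^2\le\|\Xi\|_F$. With fresh copies, $\iota\,\tilde\psi\tilde\psi'^\top$ has mean $M$, and its expected squared Frobenius norm is $\mathbb E[\iota(\operatorname{tr}\Xi)^2]\le n^2\Gamma_s^2$. By Chebyshev's inequality, a symmetrized average $\widehat M$ of polynomially many such terms has $\|\widehat M-M\|\le\lambda/4$.

Let $V$ be spanned by the eigenvectors of $\widehat M$ with eigenvalue above $\lambda/2$. The quadratic form of $M$ is at least $\lambda/4$ on unit vectors of $V$, which bounds $\dim V$. It is at most $\lambda$ on unit vectors of $V^\perp$. □

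**Lemma 3.2 (Heavy directions).** *For $\lambda\in(0,1)$, in time polynomial in $1/\lambda$, one can find $V\subseteq\mathbb R^N$ of dimension $O(\log^2(2N)/\lambda^2)$ such that $\mathbb E[\mathbf 1_{\rm short}\langle z,x\rangle^2]\le\lambda$ for every unit vector $z\perp V$.*

*Proof.* Put $\lambda'=\lambda/\log_2(2N)$ and start from $V=\mathbb R^N$. While $\dim V>(2\Gamma_1/\lambda')^2$, apply lemma 3.1 inside $V$ with $s=1$ and parameter $\lambda'$. Each application at least halves the dimension. So $V^\perp$ is an orthogonal sum of at most $\log_2(2N)$ discarded pieces, on each of which the bound $\lambda'$ holds. Cauchy–Schwarz finishes the proof. □

**Lemma 3.3 (Candidate directions).** *There is a universal integer $c_1\ge1$ with the following property. Let $\pi_0\in(0,1/2]$, $K\ge2+\log(N/\pi_0)$, and $\alpha=K^{-c_1}$, and suppose $\varsigma\le\alpha$. Let $G$ be an event of probability at least $\pi_0$, such that $(x,\mathbf 1_G)$ is independent of the noise in the copies. Suppose that on $G$ the vector $x$ is short and $|\langle z,x\rangle|\ge1/K$, for a fixed unit vector $z$.*

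*Without knowing $G$ or $z$, in time polynomial in $K$ and $1/\pi_0$, one can list unit vectors so that some listed $u$ satisfies $|\langle u,x\rangle|\ge\alpha$ for some outcome in $G$.*

*Proof.* Set
$$t=2\Big\lceil\frac{\log(N/\pi_0)}{\log K}\Big\rceil,\qquad h=\frac{\pi_0}{4K^t},\qquad\lambda=\Big(\frac{2h}t\Big)^2,\qquad n_*=\frac{N\Gamma_t^2}{\lambda^2}.$$
We have $t\le3K$ and $N/\pi_0\le K^t\le(KN/\pi_0)^2$. Hence $1/h$, $1/\lambda$, $\Gamma_t$, and $n_*$ are all $K^{O(t)}$, which is polynomial. Choose $c_1$ so that $(h^2/n_*)^{1/t}\ge3\alpha^2$.

Let $\Phi_0=1$. For $s=1,\dots,t$, apply lemma 3.1 to $\Phi_{s-1}\otimes\mathrm I_N$. Let $\Phi_s$ be this map followed by projection onto the resulting subspace $V_s$, written in orthonormal coordinates. Since $\Gamma_t\sqrt{Nn_*}/\lambda=n_*$, every $\Phi_s$ has at most $n_*$ rows. It is computable on product tensors by recursion.

*The final map sees $G$.* Let
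$$a_s=\mathbb E\big[\mathbf 1_G\,\langle\Phi_sz^{\otimes s},\Phi_sx^{\otimes s}\rangle\,\langle z,x\rangle^{t-s}\big].$$
Since $t$ is even, $a_0\ge4h$. The difference $a_{s-1}-a_s$ involves only the components orthogonal to $V_s$, so it is at most $\sqrt\lambda$ by lemma 3.1 and Cauchy–Schwarz. Thus $a_t\ge2h$. Since $\|\Phi_tx^{\otimes t}\|\le1$ on $G$, with probability at least $h$ a draw lies in $G$ and has $\|\Phi_tx^{\otimes t}\|\ge h$.

*Extracting a direction.* Fix such a draw, with copies $y_1,\dots,y_t$. For $0\le j<t$, define $u_j\in\mathbb R^N$ by
$$\langle u_j,v\rangle=\big\langle g_0,\ \Phi_t(y_1\otimes\cdots\otimes y_j\otimes v\otimes g_{j+2}\otimes\cdots\otimes g_t)\big\rangle\qquad\text{for all }v,$$
where the $g$'s are fresh standard Gaussians. Put
$$f_j=\operatorname{tr}\Big(\Phi_t\big[(xx^\top+\varsigma^2\mathrm I)^{\otimes j}\otimes\mathrm I^{\otimes(t-j)}\big]\Phi_t^\top\Big).$$
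Then $\mathbb E\|u_j\|^2=f_j$ and $\mathbb E\langle u_j,x\rangle^2=f_{j+1}-\varsigma^2f_j$. Since $n_*\ge f_0\ge\dots\ge f_t\ge h^2$, some $j$ has $f_{j+1}\ge3\alpha^2f_j$.

For that $j$, let $Y=\langle u_j,x\rangle^2-\alpha^2\|u_j\|^2$. Then $\mathbb EY\ge\alpha^2f_j$. The coordinates of $u_j$ are Gaussian polynomials of degree at most $t$, so (4) gives $\mathbb EY^2\le\mathbb E\|u_j\|^4\le9^tf_j^2$. By Cauchy–Schwarz, $\Pr[Y>0]\ge\alpha^49^{-t}$.

It therefore suffices to list the normalizations of all nonzero $u_j$ from $\lceil9^t\log(2/\zeta)/(h\alpha^4)\rceil$ draws. □

## 4 Learning the encoder

Let $L=\lceil C_0\Lambda\rceil$ for a sufficiently large universal constant $C_0$. Set
$$\alpha=L^{-3c_1},\quad \bar\beta=\frac L\alpha,\quad T=8L^2\bar\beta^2,\quad\gamma=\frac1{L^3T\bar\beta},\quad\kappa=\gamma^{10},\quad\eta=\gamma^{32},\quad\pi=\frac{\gamma}{dL^6}.$$
We use the following bounds freely:
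$$2k\le L,\qquad L^{11}\le1/\gamma,\qquad p/\pi\le\gamma^{-2},\qquad\log(4N/\pi)\le L,\qquad 2+\log_2(1/\sigma_0)\le L.$$
Throughout this section we assume $\sigma_0\le\gamma^2$.

Split every sample into $L^3$ copies, and call the first one $y^{(0)}$. A *task* is a triple $(S,\mu,y^{(0)})$. The *mass* of a set of tasks is its probability for a fresh sample, with the history of the algorithm held fixed.

**The encoder.** An encoder is a sequence of *rounds*. Each round has a subspace $B$, a scale $\tau$, and an ordered list of *tests* $(u,\Theta)$, where $u$ is a unit vector. A task starts with $A=\emptyset$. In each round, provided $|A|<LT$, it finds the first test with
$$\chi_u:=|\langle u,R_Ay^{(0)}\rangle|/\tau\ \ge\ \Theta .$$
If there is one, the task *fires* at that test and adds it to $A$. We treat different tests as different elements of $A$, even if their vectors coincide.

While a round is being built, a task is *active* if $|A|<LT$ and it has not fired in this round. Define
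$$F_u(\theta):=\text{mass of the active tasks with }\chi_u\ge\theta .$$

**Access to residuals.** Let $\nu=R_A\mu$, where $A$ is the task's set at the start of the round. We apply Section 3 to $x=\nu/(2L^2\tau)$. Any other copy $y'$ of the sample gives a copy of $x$, namely
$$\big(R_Ay'+\sigma_0L^{3/2}(\mathrm I-R_A^2)^{1/2}g\big)\big/(2L^2\tau),$$
with $g$ a fresh standard Gaussian. Its noise is isotropic and independent of the task. Its level is $\varsigma\le\gamma^2\le\alpha$ as long as $\tau\ge\sigma_0/\gamma^2$.

---

**Algorithm 1** LearnEncoder$(d,k,\sigma,\delta)$

Set $B\leftarrow\{0\}$ and $\tau\leftarrow1$. While $\tau\ge\sigma_0/\gamma^2$, build one round as follows, using fresh samples for every estimate.

1. **Clean.** Draw $q$ uniformly from $\{0,\dots,\gamma^{-45}-1\}$, and repeat the following $q$ times.
   - Estimate $\mathbb E H_A$ by an average, to within $\eta/8$. Let $V'$ be spanned by the estimate's eigenvectors with eigenvalue above $\eta/8$.
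   - Obtain $V$ from lemma 3.2 with $\lambda=\eta/(16L^4)$.
   - Set $B\leftarrow B+V+V'$.

2. **Search.** Run lemma 3.3 with $K=L^3$ and $\pi_0=\pi/2$. For each listed $u$ and each grid point $\theta\in\gamma\mathbb Z\cap[0,L]$, compute an estimate $\widehat F_u(\theta)$ with additive error at most $\gamma\pi$. Choose $u$ with $\widehat F_u(\alpha)\ge\pi/4$. If there is none, end the round and set $\tau\leftarrow\tau/2$.

3. **Add a test.** Among grid points $\theta\ge1/\bar\beta$ with $\widehat F_u(\theta)\ge\pi/4$, let $\theta^*$ minimize $\theta^{-1}\log\big(\kappa/\widehat F_u(\theta)\big)$. Append the test $(u,\Theta)$ with $\Theta=\theta^*-3\gamma$.

4. If the values $\widehat F_u(\Theta)$ of this round's tests sum to at least $\kappa$, end the round and keep $\tau$. Otherwise return to step 2.

---

**Theorem 4.1.** *Suppose $\sigma_0\le\gamma^2$. With probability at least $0.9$, algorithm 1 halts in time $(NdL)^{O(1)}$, with $\dim B\le L^{O(1)}$ and at most $dL^{O(1)}$ tests. For the final $B$, $\tau$, and $A$, the regular tasks with $\|R_A\mu\|>L^2\sigma_0/\gamma^2$ have mass at most $\delta/2$.*

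Until Section 4.4, we assume that all estimates are accurate and that all calls to Section 3 succeed.

Each test fires on mass at least $\pi/5$, and $\widehat F_u(\Theta)$ is within a factor $2$ of this mass. The total firing mass is $\mathbb E|A|\le LT$. Therefore
$$\#\text{tests}\le5LT/\pi,\qquad \#\text{rounds}\le2LT/\kappa+L\le\gamma^{-11}. \tag{5}$$

Section 4.1 defines an idealized encoding of single summands. Section 4.2 shows that residuals add, and Section 4.3 shows that the tests respect this decomposition.

### 4.1 Types and intact tasks

Take $I$ from lemma 2.1 with $m=L^3$. Let $\hat x_j$ be the unit vector along the component of $X^{(j)}$ orthogonal to $\operatorname{colspan}(X_I)$, or zero if that component vanishes. A *type* is a pair $\omega=(j,l)$, where $j$ is a column and $0\le l<L^4/\gamma$ is an integer. Its vector is
$$v_\omega=(1-\gamma/L^2)^l\,\hat x_j .$$
The set $\Omega$ of types satisfies $p|\Omega|\le L^5/\gamma$ and $\pi|\Omega|\le2/L^2$.

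Consider a regular task whose support satisfies (3), and fix its $w$ as a function of $(S,\mu)$. Modulo $\operatorname{colspan}(X_I)$, the vector $Xw$ is a combination of the $\hat x_j$, $j\in S$, with coefficients in $[-1,1]$. Drop the coefficients of magnitude at most $(1-\gamma/L^2)^{L^4/\gamma}\le e^{-L^2}$, and round the other magnitudes up to powers of $1-\gamma/L^2$. This assigns to the task at most $k$ types $\omega_i$, with distinct columns in $S$, such that
$$\mu\in\sum_ia_iv_{\omega_i}+\xi_0+\operatorname{colspan}(X_I),\qquad 1-\frac{\gamma}{L^2}\le|a_i|\le1 . \tag{6}$$
At every scale used by the algorithm, $\|\xi_0\|\le\sigma_0+ke^{-L^2}\le2\gamma^2\tau$. By (2), the tasks containing $n$ given types have mass at most $p^n$.

The analysis maintains three objects:

- a set of *alive* types, each with its own set $A(\omega)$ of tests;
- a hidden subspace $B^*$;
- a set of *intact* tasks.

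Initially all types are alive, $A(\omega)=\emptyset$, and $B^*=\operatorname{colspan}(X_I)$. The intact tasks are initially the regular ones satisfying (3). *Killing* a type also removes all intact tasks that contain it.

Write $r_\omega$ and $\ell_\omega$ for the ridge residual and loss of $v_\omega$, computed with $A(\omega)$ and the hidden subspace $B^*$. Write $H_\omega=H_{A(\omega)}$, computed with the algorithm's subspace $B$. The objects evolve by the following rules.

**(R1)** At the start of a round, all alive types become *waiting*. After step 1, set $B^*\leftarrow B^*+B$. As long as the bound
$$p\sum_{\omega\text{ alive}}r_\omega r_\omega^\top\preceq\gamma^{14}\tau^2\,\mathrm I \tag{7}$$
fails, add a top eigenvector of its left side to $B^*$. The resulting $r_\omega$ are used for the rest of the round. Let $Z=B^*\cap B^\perp$. Remove every intact task that violates one of
$$\operatorname{tr}\Big(H_{\omega_j}\big(H_{\omega_i}+\tfrac{1}{\tau^2}r_{\omega_i}r_{\omega_i}^\top\big)\Big)\le\gamma^4\ \ (i\ne j),\qquad \operatorname{tr}\Big(\Pi_Z\big(H_A+\tfrac1{\tau^2}\nu\nu^\top\big)\Big)\le\gamma^4. \tag{8}$$

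**(R2)** When a test $(u,\Theta)$ is appended, each waiting type with $|\langle u,r_\omega\rangle|\ge\Theta\tau$ *fires*: it adds the test to $A(\omega)$ and stops waiting. An active intact task is *correct* if it fires together with exactly one of its types, or if neither it nor any of its types fires. Remove the incorrect tasks. Also remove every intact task in which two types have fired in this round.

**(R3)** When $\tau$ is halved, kill the types that fired in the round just ended.

**(R4)** At the start of each round, and after each use of (R1) or (R2), repeatedly kill any waiting type whose active intact tasks have mass less than $\pi$.

By construction, the types of an intact task are alive, and its set $A$ is the disjoint union of the sets $A(\omega_i)$. We prove by induction that, at the start of each round at the $j$-th scale $\tau=2^{1-j}$, alive types and intact tasks satisfy
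$$\ell_\omega\le j\tau^2\le L\tau^2,\qquad |A(\omega)|\le T,\qquad \ell_A(\mu)\le L^4\tau^2. \tag{9}$$
This holds initially. The lemmas below assume it for the current and earlier rounds. It implies that $x$ is short on intact tasks, and that these tasks never reach the cap $|A|=LT$.

### 4.2 Residuals add

**Lemma 4.2 (Cleaning).** *With probability at least $1-2\gamma^{12}$ over $q$, after step 1,*
$$M:=\mathbb E\big[\mathbf 1_{\rm intact}\,(H_A+\nu\nu^\top/\tau^2)\big]\preceq\eta\,\mathrm I. \tag{10}$$
*In that case, the tasks removed for violating (8) have mass at most $2\gamma^{12}$.*

*Proof.* The intact set does not change during step 1. Consider the nonnegative potential
$$\Psi=\mathbb E\big[\mathbf 1_{\rm intact}\big(\log\det(\mathrm I+D^\top D)+\ell_A(\mu)/\tau^2\big)\big].$$
By Hadamard's inequality and (9), $\Psi\le LT\log(1+\tau^{-2})+L^4\le1/\gamma$.

Suppose one repetition changes $P$ to $P'=P-\Delta$. The choice of $V$ and $V'$ gives $\|P'MP'\|\le\eta/2$. Since $M$ is positive semidefinite and supported on $B^\perp$, we have $\|M\|\le\operatorname{tr}(\Delta M)+\eta/2$. By claim 2.2(c), $\Psi$ drops by at least $\operatorname{tr}(\Delta M)$. Among $\gamma^{-45}$ successive repetitions, at most $2/(\gamma\eta)=2\gamma^{-33}$ can therefore start with $\|M\|>\eta$. This proves (10).

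Next we bound $\dim Z$. Each eigenvector added in (R1) lowers $p\sum_{\text{alive}}\ell_\omega$ by at least $\gamma^{14}\tau^2$. This sum starts each scale at no more than $L^6\tau^2/\gamma$ and does not increase within the scale. Hence
$$\dim Z\le|I|+L^7\gamma^{-15}\le\gamma^{-16}.$$
By (10) and Markov's inequality, the second condition in (8) fails on mass at most $\eta\gamma^{-16}/\gamma^4=\gamma^{12}$.

For the first condition, (R4) and the monotonicity of $H_A$ give
$$\pi\sum_{\text{alive}}H_\omega\preceq k\,\mathbb E[\mathbf 1_{\rm intact}H_A]\preceq k\eta\,\mathrm I .$$
Also $\operatorname{tr}(H_\omega+r_\omega r_\omega^\top/\tau^2)\le T+L$. The sum of the first trace in (8) over all ordered pairs of alive types, multiplied by $p^2$, is therefore at most
$$(p|\Omega|)\,(p/\pi)\,k(T+L)\,\eta\le\gamma^{-5}\eta .$$
So the tasks containing a violating pair have mass at most $\gamma^{-9}\eta\le\gamma^{12}$. □

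**Lemma 4.3 (Additivity).** *After (R1), every intact task satisfies*
$$\Big\|\nu-\sum_i\operatorname{sign}(a_i)\,r_{\omega_i}\Big\|\le\frac{\gamma\tau}2\qquad\text{and}\qquad\ell_A(\mu)\le\frac{L^4\tau^2}4 .$$

*Proof.* Write $r_i=r_{\omega_i}$, $D_i=PU_{A(\omega_i)}/\tau$, and $\rho=\sum_ia_ir_i$. Then $D=[D_1\ D_2\ \cdots]$.

Claim 2.2(a), applied with $B^*$, gives $Pv_{\omega_i}\in(\mathrm I+D_iD_i^\top)r_i+Z$. So by (6), there is $e\in Z$ with
$$P\mu=\sum_ia_i(\mathrm I+D_iD_i^\top)r_i+e+P\xi_0=(\mathrm I+DD^\top)\rho-Db+e+P\xi_0, \tag{11}$$
where $b$ has blocks $b_j=D_j^\top\sum_{i\ne j}a_ir_i$. Applying $R_A$ yields
$$\nu=\rho+R_Ae+e',\qquad e':=R_A\xi_0-D(\mathrm I+D^\top D)^{-1}b .$$

*Bounding $e'$.* Let $K_j=\mathrm I+D_j^\top D_j$ and $E_j=D_jK_j^{-1/2}$, so that $E_jE_j^\top=H_{\omega_j}$. Conjugate $\mathrm I+D^\top D$ by the block-diagonal matrix of the $K_j^{-1/2}$. The result has identity diagonal blocks and off-diagonal blocks $E_i^\top E_j$, of norm at most $\gamma^2$ by (8). It is therefore at least $\mathrm I/2$. Using (8) again,
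$$\|D(\mathrm I+D^\top D)^{-1}b\|^2\le b^\top(\mathrm I+D^\top D)^{-1}b\le2\sum_j\Big\|E_j^\top\sum_{i\ne j}a_ir_i\Big\|^2\le2k^3\gamma^4\tau^2 .$$
Hence $\|e'\|\le L^2\gamma^2\tau$.

*Bounding $e$.* The second condition in (8) gives $\langle e,R_Ae\rangle\ge\|e\|^2/2$ and $\|\Pi_Z\nu\|\le\gamma^2\tau$. Since $\rho\perp Z$, we have $\langle e,R_Ae\rangle=\langle e,\nu-e'\rangle$. Thus $\|e\|\le4L^2\gamma^2\tau$, and $\|\nu-\rho\|\le5L^2\gamma^2\tau$.

Replacing each $a_i$ by its sign moves $\rho$ by at most $k(\gamma/L^2)\sqrt L\,\tau\le\gamma\tau/\sqrt L$. This proves the first bound.

For the second, let $c_i$ be the ridge coefficients of $\omega_i$, so that $\|c_i\|^2\le L$. By (11), the coefficients $(a_ic_i)_i$ leave the residual $\rho+e+P\xi_0$. Therefore
$$\ell_A(\mu)\le(k\sqrt L+1)^2\tau^2+kL\tau^2\le L^4\tau^2/4. \qquad\square$$

### 4.3 Tests respond to one summand

Fix a moment at which step 2 is run, and fix a unit vector $u$. Put $f_\omega=|\langle u,r_\omega\rangle|/\tau$, which is at most $\sqrt L$. Call a waiting type *loud* if $f_\omega\ge\gamma/k$. By (7),
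$$p\cdot\#\{\text{loud types}\}\le\gamma^{12}k^2\le\gamma\kappa . \tag{12}$$

Call an active intact task *noisy* if $|\langle R_Au,\,y^{(0)}-\mu\rangle|>\gamma\tau/2$. On such tasks, $A=\bigcup_iA(\omega_i)$ is determined by $(S,\mu)$. Since $\tau\ge\sigma_0/\gamma^2$, the noisy tasks have mass at most
$$2\exp\big(-1/(8\gamma^2L^3)\big)\le\gamma^2\pi .$$
By lemma 4.3, every other active intact task satisfies, for suitable signs,
$$\Big|\ \chi_u-\Big|\sum_{\omega_i\text{ loud}}\pm f_{\omega_i}\Big|\ \Big|\le2\gamma . \tag{13}$$

For a loud type $\omega$, let $G_\omega$ be the set of active intact tasks that are not noisy and whose only loud type is $\omega$. These sets are disjoint. By (R4) and (12), each has mass at least $\pi-\gamma\kappa p-\gamma^2\pi\ge\pi/2$. Hence, for every $\theta\ge0$,
$$\#\{\omega\text{ waiting}:f_\omega\ge\theta+2\gamma\}\le2F_u(\theta)/\pi . \tag{14}$$

**Lemma 4.4 (Few incorrect tasks).** *When a test $(u,\Theta)$ is appended, the incorrect tasks have mass $O(\bar\beta\gamma)\,F_u(\Theta)$.*

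*Proof.* Put $F^*=\widehat F_u(\theta^*)$, so that $\pi/4\le F^*\le2F_u(\Theta)$. Noisy tasks contribute at most $4\gamma^2F^*$, and we ignore them from now on. Since $\Theta\ge1/(2\bar\beta)>2\gamma$, a task with no loud type is correct. If $F^*\ge\kappa/10$, the lemma follows from (12).

Suppose $F^*<\kappa/10$, and let $\beta$ be the minimum in step 3. Then $\beta\theta^*>2$. Comparison with the grid point $\alpha$ gives $\beta\le\log(4/\pi)/\alpha\le\bar\beta$, so $\theta^*>2/\bar\beta$. By minimality,
$$\widehat F_u(\theta)\le\kappa e^{-\beta\theta}\quad\text{for all grid points }\theta\ge1/\bar\beta\text{ with }\widehat F_u(\theta)\ge\pi/4, \tag{15}$$
with equality at $\theta^*$.

*One loud type.* If such a task is incorrect, then $\chi_u$ and $f_\omega$ lie on opposite sides of $\Theta$. By (13), $\chi_u\in[\theta^*-5\gamma,\theta^*)$. By (15), this has mass at most
$$(e^{5\beta\gamma}-1)F^*+2\gamma\pi=O(\bar\beta\gamma)F^* .$$

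*Several loud types.* We first bound $W:=p\sum_{\omega\text{ loud}}e^{\beta f_\omega}$. By (12), the types with $f_\omega<2/\bar\beta$ contribute at most $e^2\gamma\kappa$.

Assign each remaining type to the grid point $\theta\ge1/\bar\beta$ with $\theta+2\gamma\le f_\omega<\theta+3\gamma$. If $\theta$ receives a type, then $F_u(\theta)\ge\pi/2$ by (14). So (15) applies and gives $F_u(\theta)\le2\kappa e^{-\beta\theta}$. By (14) again, $\theta$ contributes at most $4e^{3\beta\gamma}\kappa p/\pi\le8\kappa\gamma^{-2}$. There are at most $L/\gamma$ such grid points, so $W\le\kappa\gamma^{-4}=\gamma^6$.

If a task with several loud types is incorrect, then it or one of its types fires. In either case, the values $f_\omega$ of its loud types sum to at least $\theta^*-5\gamma$. A union bound over the possible sets of loud types bounds the mass of such tasks by
$$e^{-\beta(\theta^*-5\gamma)}\sum_{n\ge2}\frac{W^n}{n!}\le\frac{2F^*}{\kappa}\,W^2\le2\gamma^2F^*. \qquad\square$$

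**Lemma 4.5 (Few types fire).** *At most $\gamma^7/p$ types fire in one round.*

*Proof.* If $\omega$ fires, every task in $G_\omega$ fires or is incorrect. By lemma 4.4, a test therefore makes at most $4F_u(\Theta)/\pi$ types fire. The tests of a round other than the last have total firing mass at most $2\kappa$. For the last test we use (12). The total is at most $8\kappa/\pi+\gamma\kappa/p\le\gamma^7/p$. □

**Lemma 4.6 (Progress).** *If step 2 finds no $u$, then $\|r_\omega\|\le\tau/2$ for every waiting type $\omega$.*

*Proof.* Suppose $\|r_\omega\|>\tau/2$, and let $z=r_\omega/\|r_\omega\|$. Form the set $G_\omega$ for the direction $z$. It has mass at least $\pi/2$. On it, lemma 4.3 gives $|\langle z,\nu\rangle|\ge\tau/4$, so $|\langle z,x\rangle|\ge L^{-3}$.

By lemma 3.3, some listed $u$ has $|\langle u,\nu\rangle|\ge2L^2\alpha\tau$ for some task in $G_\omega$. By lemma 4.3, one of that task's types $\omega'$ has $|\langle u,r_{\omega'}\rangle|\ge2\alpha\tau$. This type is waiting, so (14) for the direction $u$ gives $F_u(\alpha)\ge\pi/2$. Thus $u$ qualifies in step 2. □

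### 4.4 Completing the proof

*Proof of theorem 4.1.* We first close the induction for (9).

Losses do not increase within a scale. When $\tau$ is halved, every surviving type has $\|r_\omega\|\le\tau/2$, by (R3) and lemma 4.6. Keeping its coefficients gives a new loss of at most $\tau^2/4+j\tau^2/4=(j+1)(\tau/2)^2$.

By claim 2.2(b), each firing lowers $\ell_\omega$ by at least $\tau^2/(8\bar\beta^2)$. So a type fires at most $8L\bar\beta^2$ times per scale, and at most $T$ times in all.

The bound on $\ell_A(\mu)$ follows from lemma 4.3, even if $\tau$ is halved. Thus (9) holds throughout, including at termination. At that point $\tau<\sigma_0/\gamma^2$, so intact tasks have $\|R_A\mu\|\le L^2\sigma_0/\gamma^2$.

Next we total the mass of regular tasks that are not intact. When (R4) kills a type, it removes active mass less than $\pi$. The type's inactive intact tasks each contain a type that has fired, so by lemma 4.5 they have mass at most $\gamma^7p\le\pi$. Using (5), we obtain the following bounds.

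| Reason for removal | Total mass |
|---|---|
| (3) fails | $1/L^2$ |
| (8) fails | $\gamma^{-11}\cdot2\gamma^{12}$ |
| incorrect at a test | $O(\bar\beta\gamma)\cdot LT=O(1/L^2)$ |
| two types fire in one round | $\gamma^{-11}\cdot\gamma^{14}$ |
| (R3) | $L\gamma^7$ |
| (R4) | $2\pi\lvert\Omega\rvert\le4/L^2$ |

The sum is $O(1/L^2)$, which is at most $\delta/2$.

Finally we account for resources. Each cleaning repetition adds $O(LT/\eta+L^{10}/\eta^2)$ dimensions to $B$. With (5), this gives $\dim B\le L^{O(1)}$ and $dL^{O(1)}$ tests. Running the current encoder on a sample therefore takes polynomial time.

There are $dL^{O(1)}$ calls to Section 3 and batches of estimates. Give each a failure probability $\zeta=(dL)^{-O(1)}$, small enough that the total is at most $0.05$. Each then takes $(NdL)^{O(1)}$ time and samples, using Hoeffding's inequality for the estimates. Each uses $O(L^2)<L^3$ copies per sample. By (5) and lemma 4.2, the bound (10) fails in some round with probability at most $2\gamma$. We abort the algorithm if (5) is ever violated, so the time bound always holds. □

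## 5 Regression from an encoder

*Proof of theorem 1.1.* If $\sigma_0>\gamma^2$, output zero. The error on a regular sample is then at most $(1+\sigma_0)^2\le4\sigma_0^2/\gamma^4$.

Otherwise, run algorithm 1. Split a fresh sample into copies, encode $y^{(0)}$ to obtain $A$, and use a second copy $y^{(1)}$ to output
$$\widehat\mu=(\mathrm I-R_A)\,y^{(1)} .$$
This vector lies in the span of $B$ and the vectors of $A$. So a basis of $B$, together with all test vectors, forms the required dictionary. Moreover,
$$\widehat\mu-\mu=-R_A\mu+(\mathrm I-R_A)(y^{(1)}-\mu).$$
By theorem 4.1, the first term has norm at most $L^2\sigma_0/\gamma^2$ on all regular tasks outside a set of mass $\delta/2$.

The matrix $\mathrm I-R_A$ is a contraction of rank at most $\dim B+LT$, and it is independent of $y^{(1)}-\mu$. By Markov's inequality, with probability $1-\delta/2$ the second term has squared norm at most $2L^3\sigma_0^2(\dim B+LT)/\delta$.

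Both squared norms are at most $\sigma_0^2L^{O(1)}\le\sigma^2\Lambda^{O(1)}/N$. Undoing the normalization gives (1). □

*Proof of corollary 1.2.* Rescale each nonzero sample to have norm $\sqrt N$. This is allowed because the law of the coefficients is arbitrary. Add Gaussian noise of level $\sigma=(\varepsilon\delta/(2Nd))^{C''}$. For a large enough constant $C''$, we have $\sigma^2\Lambda^C\le\varepsilon^2$. Apply theorem 1.1 and undo the rescaling. □

*Proof of corollary 1.3.* Take the means as the columns of $X$, and let $S$ be one draw from the mixing weights. Apply theorem 1.1 with $k=1$. □

## 6 Conclusions

With random supports and Gaussian noise of known variance, a polynomial number of i.i.d. responses can replace the design matrix. The resulting estimator runs in polynomial time and needs no assumption on the geometry of the design or on how the coefficients depend on the support. For signals of norm at most $\sqrt N$, it attains the rate $\sigma^2/N$ up to a polynomial in $k$, $1/\delta$, and logarithms. Two questions remain open: the best exponent of $k$ that an efficient algorithm can achieve, and the number of responses it needs.

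## References

[AGM14] Sanjeev Arora, Rong Ge, and Ankur Moitra. New algorithms for learning incoherent and overcomplete dictionaries. In *Conference on Learning Theory*, 2014.

[AV18] Pranjal Awasthi and Aravindan Vijayaraghavan. Towards learning sparsely used dictionaries with arbitrary supports. In *IEEE Symposium on Foundations of Computer Science*, 2018.

[BBH18] Matthew Brennan, Guy Bresler, and Wasim Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In *Conference on Learning Theory*, 2018.

[BKS15] Boaz Barak, Jonathan A. Kelner, and David Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. In *ACM Symposium on Theory of Computing*, 2015.

[BT19] Aditya Bhaskara and Wai Ming Tai. Approximate guarantees for dictionary learning. In *Conference on Learning Theory*, 2019.

[CMS26] Gautam Chandrasekaran, Raghu Meka, and Konstantinos Stavropoulos. Sparse linear regression is easy on random supports. In *ACM Symposium on Theory of Computing*, 2026.

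[CW01] Anthony Carbery and James Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8(3):233–248, 2001.

[DK24] Ilias Diakonikolas and Daniel M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. Preprint, 2024.

[Fen26] Ying Feng. Condition-number-independent sparse linear regression on random supports. Preprint.

[FKT15] Dean Foster, Howard Karloff, and Justin Thaler. Variable selection is hard. In *Conference on Learning Theory*, 2015.

[Jan97] Svante Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[KLTZ19] Olga Klopp, Yu Lu, Alexandre B. Tsybakov, and Harrison H. Zhou. Structured matrix estimation and completion. *Bernoulli*, 25(4B), 2019.

[LL22] Allen Liu and Jerry Li. Clustering mixtures with almost optimal separation in polynomial time. In *ACM Symposium on Theory of Computing*, 2022.

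[LR99] Tom Leighton and Satish Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6):787–832, 1999.

[NW22] Alexei Novikov and Stephen White. Dictionary learning for the almost-linear sparsity regime. *CoRR*, abs/2210.10855, 2022.

[RWY11] Garvesh Raskutti, Martin J. Wainwright, and Bin Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57(10):6976–6994, 2011.

[SWW12] Daniel A. Spielman, Huan Wang, and John Wright. Exact recovery of sparsely-used dictionaries. In *Conference on Learning Theory*, 2012.
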